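\documentclass[10pt, twocolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{Minimax Estimation from Snowball Samples\\ beyond the Critical Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Snowball sampling explores a population by letting respondents recruit their contacts. Suppose that each respondent recruits $b$ others for $h$ waves, which gives $N\asymp b^h$ samples, on an undirected network whose nontrivial eigenvalues have modulus at most $\lambda$. When $b\lambda^2>1$, the sample mean is known to have squared error of order $\lambda^{2h}$, far above $1/N$. Generalized least squares restores the order $1/N$, but only for a fixed network. We determine the best error achievable uniformly over networks and worst-case data. In the standard Markov model of recruitment, it is of order $e^{-2hg}$, where $\cosh g=(b+1)\lambda/(1+b\lambda^2)$. This is polynomially larger than $1/N$ and polynomially smaller than $\lambda^{2h}$. The lower bound applies to all estimators, including those that know the whole network. The upper bound is attained by explicit signed weights that use only $\lambda$ and the recruitment tree. We also characterize the minimax risk of every recruitment tree, show that directed networks admit no such improvement, and find the budgets of samples and waves under which the error can vanish. For this model, the results answer two questions of Chen, Valiant and Valiant.
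\end{abstract}

\section{Introduction}
Many datasets are collected by following links. In snowball or respondent-driven sampling, an initial respondent, the seed, recruits a few contacts, who recruit their own contacts, and so on for several waves \cite{heckathorn}. Graph crawls and parallel Markov chain Monte Carlo (MCMC) runs with a common starting point have the same structure. The basic task is to estimate
\begin{equation}
\pi(x)\triangleq\sum_{i}\pi_i\,x(i), \tag{P}\label{prob}
\end{equation}
where $x(i)$ is a trait of person $i$ and $\pi$ is the stationary distribution of the network. Since contacts tend to resemble each other, the influence of the seed can persist through the entire sample.

Chen, Valiant and Valiant \cite{cvv} proposed to study such tasks with worst-case data values, taking expectations only over the collection process. They gave an algorithm that approximates the best linear weights for a given process. They also left two questions on snowball sampling \cite[Sec.~1.3]{cvv}: which properties of the network imply vanishing error, and are some variants of the process much better or worse than others? Brown-Cohen \cite{browncohen} gave faster algorithms, and a condition on a general process that forces constant error. Recent minimax results for finite populations \cite{aronow,sudijono} treat unbiased estimators or freely chosen designs. None of these works gives rates for recruitment along a network.

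The known rates come from a model in which the sample is a Markov chain indexed by the recruitment tree \cite{benjamini,goel}. Let each respondent have $b$ recruits, and let $\lambda$ be the second eigenvalue of the network. Rohe \cite{rohe} found a critical threshold at $b\lambda^2=1$, which is the threshold of Kesten and Stigum \cite{kesten}. Below it, the mean of $N$ samples has variance of order $1/N$. Above it, the variance can be of order $N^{-2\log_b(1/\lambda)}$. Roch and Rohe \cite{roch} showed that generalized least squares (GLS) has variance $O(1/N)$ even above the threshold. Their theorem holds the network fixed as $N$ grows, its constant depends on that network, and GLS uses the unknown covariance of the observed trait. Feasible corrections have been developed for block models and rank-two models \cite{roch,zhang}, and the limiting seed bias is studied in \cite{yan}. To our knowledge, no lower bound for general estimators was known to decay more slowly than $1/N$, and no estimator was known to improve on the exponent of the sample mean uniformly over networks.

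In this paper, we close this gap. Neither of the two known exponents is the minimax one. Above the threshold, the minimax squared error is of order $N^{-\alpha}$, where
\begin{equation}
\alpha=\frac{2}{\ln b}\arcosh\frac{(b+1)\lambda}{1+b\lambda^2}. \label{alpha}
\end{equation}
For $b=3$ and $\lambda=0.9$, for example, the optimal error is about $N^{-0.57}$, while the sample mean gives about $N^{-0.19}$. We obtain \eqref{alpha} from a characterization of the minimax risk of an arbitrary tree. Regarding the first question of \cite{cvv}, a spectral gap $\gamma=1-\lambda$ guarantees vanishing error after $h$ branching waves exactly when $\gamma h^2\to\infty$. Nonnegative weights require $\gamma h\to\infty$. The improved exponent relies on ties being undirected. Regarding the second question, the same number of samples can give polynomially different errors on different trees. We determine the best error over all trees of given size and height, up to constants in the exponent.

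Our tools have a long history. The weights are built from Faber polynomials \cite{suetin} of a disk with slits attached, in the spirit of Chebyshev acceleration \cite{golub}. The matching lower bound adapts the proof of the Bernstein--Walsh lemma \cite{ransford}. Related extremal problems for polynomials govern population recovery \cite{moitra,polyanskiy} and stable extrapolation \cite{demanet}.

\textit{Notation}: The all-ones vector is $\one$. The Chebyshev polynomial of degree $m$ is $T_m$, so that $T_m(\cosh t)=\cosh(mt)$. For a polynomial $p(z)=\sum_t p_tz^t$, we write $\|p\|_1=\sum_t|p_t|$ and $p_{[s]}(z)=\sum_{t\ge s}p_tz^{t-s}$. The $L^2$ norm for the uniform probability measure on the unit circle is $\|\cdot\|$, so that $\|p\|^2=\sum_t|p_t|^2$. The norm and inner product of $L^2(\pi)$ carry the subscript $\pi$. We use the convention $0^0=1$.

\section{System Model and Snowball Estimation}
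A \emph{network} is an irreducible Markov matrix $P$ on a finite population, with stationary distribution $\pi$. The entry $P_{ij}$ is the probability that a given recruit of $i$ is $j$. The network is \emph{undirected} if $P$ is reversible, that is, if it is the random walk on a weighted undirected graph. When all weighted degrees are equal, \eqref{prob} is the plain population mean. In general, the plain mean is $\pi(x/\deg)/\pi(1/\deg)$, a ratio of two quantities of the form \eqref{prob} \cite{volz}.

\subsection{Recruitment over a network}
Let $\cT$ be a tree with root $o$, $N$ vertices and height $h$. The depth of a vertex $v$ is $|v|$, and the $n_t$ vertices of depth $t$ form \emph{wave} $t$. The seed $U_o$ has law $\pi$. Given the earlier waves, the respondents $U_v$ of the next wave are independent, and $U_v$ has law $P(U_u,\cdot)$, where $u$ is the parent of $v$. This is the model of \cite{goel,rohe,roch}. Sampling is with replacement. A random tree is assumed independent of the respondents, and we condition on it.

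An estimator $\hat\mu$ is any measurable function of the identities and values $(U_v,x(U_v))_{v\in\cT}$. It may depend on $\cT$ and on $P$. Following \cite{cvv}, we define
\begin{equation*}
R_\infty(\cT,P)=\inf_{\hat\mu}\ \sup_{x:\,\max_i|x(i)|\le1}\E\big[(\hat\mu-\pi(x))^2\big].
\end{equation*}
We define $R_2(\cT,P)$ in the same way, with the supremum over all $x$ satisfying $\Var_\pi(x)\le1$. Clearly $R_\infty\le R_2$.

\subsection{Weighted estimators}
Given weights $\bw=(w_v)_{v\in\cT}$ with $\one^T\bw=1$, let $\hat\mu_\bw=\sum_v w_v\,x(U_v)$. Put $\phi=x-\pi(x)$ and suppose that $P$ is reversible. If $u$ and $v$ lie $a$ and $a'$ waves below their last common ancestor, then $\E[\phi(U_u)\phi(U_v)]=\langle P^a\phi,P^{a'}\phi\rangle_\pi=\langle\phi,P^{d(u,v)}\phi\rangle_\pi$, where $d$ is the distance in $\cT$. Let $c_j$ be the coefficients of $\phi$ in an orthonormal basis of mean-zero eigenfunctions, with eigenvalues $\theta_j$. We obtain the variance formula of \cite{rohe},
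\begin{equation}
\E\big[(\hat\mu_\bw-\pi(x))^2\big]=\sum_j c_j^2\,Q_{\theta_j}(\bw), \label{mse}
\end{equation}
where $\sum_jc_j^2=\Var_\pi(x)$ and $Q_\theta(\bw)\triangleq\sum_{u,v}w_uw_v\theta^{d(u,v)}$.

Define the \emph{wave polynomial} $W(z)=\sum_vw_vz^{|v|}$. It has degree at most $h$ and satisfies $W(1)=1$. Also let $S_v(\theta)=\sum_{u\succeq v}w_u\theta^{|u|-|v|}$, where the sum runs over $v$ and its descendants. Then
\begin{equation}
Q_\theta(\bw)=\underbrace{W(\theta)^2}_{\text{seed bias}}+\underbrace{(1-\theta^2)\sum_{v\ne o}S_v(\theta)^2}_{\text{recruitment variance}}. \label{split}
\end{equation}
To verify this, let the last common ancestor of $u$ and $u'$ have depth $k$, and put $\ell=|u|+|u'|$. The pair $(u,u')$ contributes $w_uw_{u'}$ times $\theta^{\ell}+(1-\theta^2)\sum_{s=1}^k\theta^{\ell-2s}$ to the right-hand side, and this telescopes to $\theta^{\ell-2k}=\theta^{d(u,u')}$.

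The first term in \eqref{split} comes from the bias of $\hat\mu_\bw$ given the seed. Removing it requires a root of $W$ at every eigenvalue present in the trait. This is possible for a fixed network once $h$ is large, but it is impossible when more than $h$ distinct eigenvalues are present. We therefore keep some seed bias and balance it against the second term.

\section{Minimax Analysis and Sampling Design}
We use the following assumptions.\\
\textbf{Assumption 1}. The network is undirected, and its eigenvalues on mean-zero functions lie in $I=[-\beta,\lambda]$, where $0<\lambda<1$ and $0\le\beta\le\lambda$.\\
\textbf{Assumption 2}. There are real numbers $b>1$ and $C\ge1$, and a probability distribution on wave $h$, with the following property. If $f(v)$ denotes the mass of $\{u\succeq v:|u|=h\}$, then
\begin{equation*}
n_t\le Cb^t\quad\text{and}\quad\sum_{|v|=t}f(v)^2\le Cb^{-t},\qquad 0\le t\le h.
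\end{equation*}

The main case of Assumption 1 is $\beta=\lambda$. The case $\beta=0$ describes networks without negative eigenvalues. Assumption 2 holds with $C=1$ for the complete $b$-ary tree. It also holds for Galton--Watson trees with mean offspring $b$ and finite fourth moment, almost surely on survival, with a random $C$ that does not depend on $h$ (Lemma \ref{lem:gw}). By Cauchy--Schwarz, it implies $n_t\ge b^t/C$, and hence $N\asymp b^h$.

For $p\in\{2,\infty\}$, let $R_p(\cT,I)$ be the supremum of $R_p(\cT,P)$ over all networks that satisfy Assumption 1. All proofs are in the Appendix.

\subsection{Main Minimax Results}
Our first result reduces the statistical problem to the convex program
\begin{equation}
V(\cT,I)\triangleq\min_{\one^T\bw=1}\ \max_{\theta\in I}\ Q_\theta(\bw). \tag{P1}\label{program}
\end{equation}
The minimum is attained because $Q_0(\bw)=\sum_vw_v^2$. Putting all the weight on one vertex shows that $V\le1$.

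\begin{theorem}\label{thm:general}
For every tree $\cT$ and every $I$ as in Assumption~1,
\begin{gather*}
R_2(\cT,I)=V(\cT,I),\\
V(\cT,I)/13\le R_\infty(\cT,I)\le V(\cT,I).
\end{gather*}
The upper bounds are attained by $\hat\mu_\bw$ with $\bw$ solving \eqref{program}. The lower bounds hold even if $\pi$ is required to be uniform.
\end{theorem}

For traits of bounded variance, then, a fixed weighting is exactly minimax. Nonlinear processing, the identities of the respondents and full knowledge of the network bring no gain in the worst case.

In \cite{cvv}, the estimator knows the collection process but sees only the set $A$ of sampled persons and their values. Theorem \ref{thm:general} also holds under that convention. The lower bounds carry over directly. For the upper bounds, give person $i$ the weight $\E[\sum_{v:U_v=i}w_v\mid A]$ and apply Jensen's inequality. Also, if the law of the seed is at most $M\pi$ instead of being equal to $\pi$, our upper bounds grow by a factor of at most $M$, since the law of the whole sample does.

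Next, we evaluate \eqref{program} for branching recruitment. Let $J(\zeta)=\zeta+1/\zeta$, and set
\begin{gather*}
\kappa_+=\max\{1,\lambda\sqrt b\},\qquad \kappa_-=\max\{1,\beta\sqrt b\},\\
y(\zeta)=1+\frac{2\,(J(\zeta)-J(\kappa_+))}{J(\kappa_+)+J(\kappa_-)},\qquad g=\arcosh y(\sqrt b).
\end{gather*}

\begin{theorem}\label{thm:rate}
Under Assumptions 1 and 2, there are constants $c_1,c_2>0$, depending only on $b$ and $C$, such that
\begin{equation}
c_1e^{-2hg}\le R_\infty(\cT,I)\le R_2(\cT,I)\le c_2e^{-2hg}. \label{rate}
\end{equation}
Equivalently, both risks are of order $N^{-\alpha}$ with $\alpha=2g/\ln b$.
\end{theorem}

The constants in \eqref{rate} are uniform in $h$, $\beta$ and $\lambda$. The theorem has three consequences.

First, the critical threshold limits every estimator. The number $y(\sqrt b)$ is strictly decreasing in $\kappa_+$ and in $\kappa_-$, and it equals $\cosh(\frac12\ln b)$ when both are $1$. Hence
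\begin{equation}
e^{g}\le\sqrt b,\quad\text{with equality if and only if } b\lambda^2\le1. \label{gmax}
\end{equation}
The rate $1/N$ is thus achievable up to and including the threshold, and nowhere beyond it. This remains true when $\beta=0$. In particular, the constant in the $O(1/N)$ bound of \cite{roch} cannot be bounded in terms of the spectral gap.

Second, the sample mean is polynomially suboptimal above the threshold. Let $\beta=\lambda>b^{-1/2}$, so that $\alpha$ is given by \eqref{alpha}. Then
\begin{equation*}
\cosh g-\cosh\Big(\ln\frac1\lambda\Big)=\frac{(1-\lambda^2)(b\lambda^2-1)}{2\lambda(1+b\lambda^2)}>0,
\end{equation*}
and so $e^{-g}<\lambda$. In contrast, any nonnegative weights have $Q_\lambda(\bw)\ge W(\lambda)^2\ge\lambda^{2h}$. Optimal weightings must therefore have negative entries.

Third, the number of waves can be far below the relaxation time $1/\gamma$, where $\gamma=1-\lambda$. For $\beta=\lambda>b^{-1/2}$ we have $\cosh g-1=\gamma(b\lambda-1)/(1+b\lambda^2)$, which gives
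\begin{equation*}
g\sim\sqrt{2\gamma\,(b-1)/(b+1)}\qquad\text{as }\gamma\to0.
\end{equation*}
For fixed $b$ and $C$, the minimax risk therefore vanishes if and only if $\gamma h^2\to\infty$.

The improvement over $\lambda^{2h}$ depends on reversibility. Let $R_p^{\rm dir}(\cT,\lambda)$ be the supremum of $R_p(\cT,P)$ over all networks, reversible or not, such that $\|P\phi\|_\pi\le\lambda\|\phi\|_\pi$ whenever $\pi(\phi)=0$.

\begin{theorem}\label{thm:directed}
Under Assumption 2, if $b^{-1/2}<\lambda<1$ and $p\in\{2,\infty\}$, then
\begin{equation*}
\frac{1-\lambda^2}{26}\,\lambda^{2h}\le R_p^{\rm dir}(\cT,\lambda)\le\Big(1+\frac{C}{b\lambda^2-1}\Big)\lambda^{2h}.
\end{equation*}
\end{theorem}

\subsection{Weight and recruitment design}
We now describe the weights behind Theorem \ref{thm:rate}, and then optimize the tree itself.\\
1) \underline{Weights for branching recruitment}: Let $m=h-2\ge0$. The Laurent polynomial $T_m(y(\zeta))$ is unchanged by $\zeta\mapsto1/\zeta$. So there is a unique real polynomial $q$ of degree at most $m$ with
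\begin{equation}
T_m(y(\zeta))=q(\zeta)+q(1/\zeta). \label{faber}
\end{equation}
We choose
\begin{equation}
W(z)=\frac{(bz^2-1)\,q(\sqrt b\,z)}{(b-1)\,q(\sqrt b)},\qquad w_v=W_{|v|}\,f(v). \label{weights}
\end{equation}
The seed bias requires $W$ to be small on $I$, and the recruitment variance requires it to be small on the circle $|z|=b^{-1/2}$. The polynomial $q$ serves both purposes. The factor $bz^2-1$ controls the variance for eigenvalues near the two points where this circle meets the real line. The coefficients $W_t$ can be computed from the Chebyshev recurrence in $O(h^2)$ arithmetic operations. These weights attain the upper bound in \eqref{rate} whenever $\cosh(mg)\ge2(1-1/b)^{-1/2}$. In all other cases the minimax risk is of constant order, and one observation attains it.\\
2) \underline{Best tree for a given budget}: Let $V^*(N,h,I)$ be the minimum of $V(\cT,I)$ over all trees with at most $N$ vertices and height at most $h$.

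\begin{theorem}\label{thm:budget}
Let $I$ be as in Assumption 1 with $\lambda\ge1/2$, and let $N,h\ge1$. Put $\gamma=1-\lambda$, $L=\ln(e+\gamma N)$ and
\begin{equation*}
\cE=\min\big\{L,\ \sqrt{\gamma hL},\ h\sqrt\gamma\big\}.
\end{equation*}
Then
\begin{equation*}
\tfrac1{100}\,e^{-250\,\cE}\le V^*(N,h,I)\le20\,e^{-\cE/4}.
\end{equation*}
Moreover, $V^*(N,h,I)\ge1/(4(e+\gamma N))$.
\end{theorem}

By Theorem \ref{thm:general}, some single-seed design has vanishing minimax risk if and only if
\begin{equation*}
\gamma N\to\infty,\quad \gamma h^2\to\infty\quad\text{and}\quad\gamma h\ln(e+\gamma N)\to\infty.
\end{equation*}
The upper bound uses a tree that branches only at the seed. In MCMC terms, parallel chains from a common start can be shorter than the relaxation time by a factor of order $\min\{\ln(\gamma N),\gamma^{-1/2}\}$, and no fixed branching pattern does better. When the number of waves is unrestricted, a single chain is optimal up to a constant factor, since uniform weights on a path give $Q_\theta\le2/(\gamma N)$. At equal sample size, branching above the threshold is polynomially worse than this chain, whatever estimator is used.

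\section{Numerical Results}
Table \ref{tab} evaluates the exponent of Theorem \ref{thm:rate} for two and three recruits per respondent. It also lists the exponent $2\log_b(1/\lambda)$ of the sample mean \cite{rohe}, which by Theorem \ref{thm:directed} is the minimax exponent for directed networks. The entries are values of the closed-form expressions, and no simulation is involved.

\begin{table}[h]
\centering
\caption{Exponent of $1/N$ in the worst-case squared error}
\label{tab}
\begin{tabular}{cc|ccc}
\hline
$b$ & $\lambda$ & Sample mean & Minimax, $\beta=\lambda$ & Minimax, $\beta=0$\\
\hline
2 & 0.80 & 0.64 & 0.93 & 0.93\\
2 & 0.90 & 0.30 & 0.71 & 0.72\\
2 & 0.99 & 0.03 & 0.23 & 0.24\\
3 & 0.80 & 0.41 & 0.79 & 0.80\\
3 & 0.90 & 0.19 & 0.57 & 0.58\\
3 & 0.99 & 0.02 & 0.18 & 0.19\\
\hline
\end{tabular}
\end{table}

The ratio between the minimax exponent and that of the sample mean grows as the gap shrinks. Excluding negative eigenvalues changes very little in these examples, so the difficulty comes mainly from the large positive ones.

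\section{Conclusion}
We have determined, up to constant factors, the minimax error of branching snowball samples on undirected networks with a given spectral gap. No estimator achieves the rate $1/N$ beyond the critical threshold, yet signed wave weights improve polynomially on the sample mean. Our results concern sampling with replacement along a tree that does not depend on the respondents. They are worst-case over networks, and the networks in our lower bounds for general estimators are much larger than the sample. We leave open the dependence on population size, recruitment without replacement, and recruitment that adapts to the observed values.

\appendix
We repeatedly use the polynomial identity
\begin{equation}
\frac{p(z)-p(\theta)}{z-\theta}=\sum_{s\ge1}p_{[s]}(\theta)\,z^{s-1}. \label{quotient}
\end{equation}
We also use a special case of \eqref{split}. Let $f$ be induced by a probability distribution on the last wave, as in Assumption 2, and let $w_v=W_{|v|}f(v)$. The descendants of $v$ in each later wave have total mass $f(v)$. Therefore the wave polynomial is $W$, we have $S_v(\theta)=f(v)W_{[|v|]}(\theta)$, and
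\begin{equation}
Q_\theta(\bw)=W(\theta)^2+(1-\theta^2)\sum_{s\ge1}W_{[s]}(\theta)^2\sum_{|v|=s}f(v)^2. \label{flow}
\end{equation}

\subsection{Proof of Theorem \ref{thm:general}}
We first show that the GLS variance of a single trait on a network bounds the risk of every estimator on powers of that network. Here $P^{\otimes r}$ is the network on $r$-tuples whose coordinates move independently according to $P$.

\begin{lemma}\label{lem:tensor}
Let $P$ have positive entries, and suppose that $\pi(\phi)=0$, $\|\phi\|_\pi=1$ and $\|P\phi\|_\pi<1$. Let $K$ be the covariance matrix of $(\phi(U_v))_{v\in\cT}$, and let $\sigma^2=\min_{\one^T\bw=1}\bw^TK\bw$. Then
\begin{align*}
\liminf_{r\to\infty}R_2(\cT,P^{\otimes r})&\ge\sigma^2,\\
\liminf_{r\to\infty}R_\infty(\cT,P^{\otimes r})&\ge\sigma^2/13.
\end{align*}
\end{lemma}

\begin{proof}
The matrix $K$ is nonsingular. Indeed, given $\bw\ne0$, take a deepest vertex $v$ with $w_v\neq0$. Conditioning on all other respondents of depth at most $|v|$ gives $\bw^TK\bw\ge w_v^2(1-\|P\phi\|_\pi^2)>0$. Hence $\sigma^2=1/(\one^TK^{-1}\one)\in(0,1]$.

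Let $\eta_1,\dots,\eta_r$ be independent standard Gaussians, independent of the sample $U=(U_v)_v$ from $P^{\otimes r}$. For a person $i=(i_1,\dots,i_r)$, put
\begin{equation*}
Z(i)=r^{-1/2}\sum_{j=1}^r\eta_j\,\phi(i_j).
\end{equation*}
Given $U$, the vector $(Z(U_v))_v$ has law $\mathcal N(0,\Gamma)$, where $\Gamma_{uv}=r^{-1}\sum_j\phi(U_{u,j})\phi(U_{v,j})$. The $r$ coordinate processes are i.i.d., so $\Gamma\to K$ in probability. Fix $\varepsilon>0$. Let $G_r$ be the event that $\Gamma$ is invertible and $\one^T\Gamma^{-1}\one\le(1+\varepsilon)/\sigma^2$. This event depends only on $U$, and $\Pr(G_r)\to1$.

\emph{Bounded variance.} Draw $\mu$ independently from a smooth density that is supported in some interval $[-M,M]$ and has Fisher information at most $\varepsilon$. Such a density is obtained by dilating a smooth bump. Let $x=\mu+Z/\sqrt{1+\varepsilon}$. This trait has mean $\mu$ and variance $\sum_j\eta_j^2/(r(1+\varepsilon))$. The variance exceeds $1$ with a probability $\delta_r$ that tends to $0$.

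Take an estimator with worst-case risk $R$ over traits of variance at most $1$, and clip it to $[-M,M]$. Its Bayes risk is then at most $R+4M^2\delta_r$. Given $U$ and $\mu$, the observed values have law $\mathcal N(\mu\one,\Gamma/(1+\varepsilon))$. On $G_r$, their Fisher information about $\mu$ is at most $(1+\varepsilon)^2/\sigma^2$. The van Trees inequality \cite{gill} states that the Bayes risk is at least the reciprocal of the sum of the expected Fisher information of the data and the Fisher information of the prior. Applying it conditionally on $U$ gives
\begin{equation*}
R+4M^2\delta_r\ge\frac{\Pr(G_r)}{(1+\varepsilon)^2/\sigma^2+\varepsilon}.
\end{equation*}
Letting $r\to\infty$ and then $\varepsilon\to0$ proves the first claim.

\emph{Bounded values.} Let $\mu=\pm\sigma$ with equal probabilities, and let $x=\sin(\mu+Z)$. Denote the mean of this trait by $\bar x$. For independent persons $i,i'$ of law $\pi^{\otimes r}$, the pair $(Z(i),Z(i'))$ is conditionally Gaussian, with a covariance that tends to the identity in probability. Hence, for fixed $\mu$, we have $\E[\bar x]\to e^{-1/2}\sin\mu$ and $\E[\bar x^2]=\E[x(i)x(i')]\to(e^{-1/2}\sin\mu)^2$. Thus $\bar x\to\pm\Delta$ in $L^2$, where $\Delta=e^{-1/2}\sin\sigma$.

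Clip the estimator to $[-1,1]$. Replacing the target $\bar x$ by $\pm\Delta$ then changes the Bayes risk by $o(1)$, uniformly over estimators. Given $U$, the observed values are a fixed function of a vector with law $\mathcal N(\pm\sigma\one,\Gamma)$. On $G_r$, the minimum of these two densities has integral
\begin{equation*}
\Pr\big(\eta^2>\sigma^2\one^T\Gamma^{-1}\one\,\big|\,U\big)\ge\Pr(\eta^2>1+\varepsilon),
\end{equation*}
where $\eta$ is an independent standard Gaussian. Since $\frac12(a-\Delta)^2+\frac12(a+\Delta)^2\ge\Delta^2$ for all $a$, the Bayes risk is at least $\Delta^2\Pr(\eta^2>1+\varepsilon)-o(1)$. Let $\varepsilon\to0$. We have $\Delta^2\ge\sigma^2\sin^2(1)/e\ge0.26\,\sigma^2$ and $\Pr(\eta^2>1)\ge0.31$. Since $0.26\cdot0.31>1/13$, the second claim follows.
\end{proof}

We now prove the theorem. The upper bounds follow from \eqref{mse}. For the lower bounds, let $\bw^*$ solve \eqref{program}. Each $Q_\theta$ is convex by \eqref{split}, and $I$ is compact. The subdifferential of $\max_\theta Q_\theta$ at $\bw^*$ is therefore the convex hull of the gradients $\nabla Q_\theta(\bw^*)$ over the maximizing $\theta$. By optimality, it contains a multiple of $\one$. So there are maximizers $\theta_1,\dots,\theta_k\in I$ and probabilities $\nu_1,\dots,\nu_k$ such that $\bw^*$ minimizes $\sum_j\nu_jQ_{\theta_j}$ subject to $\one^T\bw=1$. The minimum value is $V(\cT,I)$.

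Let $P$ be the network on $\{-1,1\}^k$ in which coordinate $j$ keeps its sign with probability $(1+\theta_j)/2$, independently of the others. It is symmetric and has positive entries. The eigenvalues of $P^{\otimes r}$ on mean-zero functions are nonempty products of the $\theta_j$. They lie in $I$, which is closed under multiplication. The trait $\phi(i)=\sum_j\sqrt{\nu_j}\,i_j$ has mean $0$ and variance $1$, and \eqref{mse} gives $\bw^TK\bw=\sum_j\nu_jQ_{\theta_j}(\bw)$. Thus $\sigma^2=V(\cT,I)$, and Lemma \ref{lem:tensor} completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:rate}}
By Theorem \ref{thm:general}, it suffices to bound $V=V(\cT,I)$. Note that $y(\zeta)\in[-1,1]$ if and only if $J(\zeta)\in[-J(\kappa_-),J(\kappa_+)]$. For $|\zeta|\ge1$, this holds exactly on the unit circle and on the slits
\begin{equation*}
\Sigma=[-\kappa_-,-1)\cup(1,\kappa_+]=\{\xi\in\sqrt b\,I:|\xi|>1\},
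\end{equation*}
which may be empty.

\emph{Lower bound.} Let $\bw$ solve \eqref{program}, let $W$ be its wave polynomial, and put $p(\zeta)=W(\zeta/\sqrt b)$. Then $p(\sqrt b)=1$, and \eqref{split} gives $|p|^2\le V$ on $\Sigma$. Applying Cauchy--Schwarz within each wave, we get
\begin{equation}
\|p\|^2=\sum_tb^{-t}W_t^2\le C\sum_t\frac{W_t^2}{n_t}\le CQ_0(\bw)\le CV. \label{circle}
\end{equation}

Let $\Omega=(\{|\zeta|>1\}\cup\{\infty\})\setminus\Sigma$. It contains $\sqrt b$, since $\kappa_+<\sqrt b$. On $\Omega$, define $\Phi=y+\sqrt{y^2-1}$, using the branch with $|\Phi|>1$. This function is analytic except for a simple pole at $\infty$. Its modulus tends to $1$ at the boundary of $\Omega$, and $\Phi(\sqrt b)=e^g$. Since $p$ has degree at most $h$, the function $F=p/\Phi^h$ is analytic on all of $\Omega$. Let
\begin{equation*}
H(\zeta)=\int_{|\omega|=1}\frac{|\zeta|^2-1}{|\zeta-\omega|^2}\,|p(\omega)|^2\,d\omega,
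\end{equation*}
where $d\omega$ is the uniform probability measure. This Poisson integral is nonnegative and harmonic on $\{|\zeta|>1\}\cup\{\infty\}$, and its boundary values are $|p|^2$.

The function $|F|^2-H$ is subharmonic on $\Omega$. Its boundary values are $0$ on the circle and at most $V$ on $\Sigma$. By the maximum principle and \eqref{circle},
\begin{align*}
e^{-2hg}=|F(\sqrt b)|^2&\le V+H(\sqrt b)\\
&\le\Big(1+C\,\frac{\sqrt b+1}{\sqrt b-1}\Big)V.
\end{align*}

\emph{Upper bound.} Put $a=(1-1/b)^{-1/2}$ and $m=h-2$. If $h<2$ or $\cosh(mg)<2a$, then \eqref{gmax} gives $e^{hg}\le4ab$, and so $V\le1\le(4ab)^2e^{-2hg}$. From now on, assume that $m\ge0$ and $\cosh(mg)\ge2a$. Let $q$ be as in \eqref{faber}.

On the unit circle, $|T_m(y(\zeta))|\le1$. Parseval's identity then gives $\|q\|\le1$, and Cauchy--Schwarz gives
\begin{equation}
|q(\xi)|\le(1-\xi^2)^{-1/2},\qquad -1<\xi<1. \label{inside}
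\end{equation}
For $\xi\in\Sigma$ we also have $|T_m(y(\xi))|\le1$. By \eqref{faber} and \eqref{inside}, it follows that $|q(\xi)|\le1+|\xi|(\xi^2-1)^{-1/2}$ there. Together, these bounds yield
\begin{equation}
|q(\xi)|\sqrt{|\xi^2-1|}\le2\sqrt b\qquad\text{for all }\xi\in\sqrt b\,I. \label{qbound}
\end{equation}

Let $p(\zeta)=(\zeta^2-1)q(\zeta)$, which has degree at most $h$, and fix $\xi\in\sqrt b\,I$. By \eqref{qbound}, $|p(\xi)|\le2b$. Since $\xi$ is real, every $\zeta$ on the unit circle satisfies $|\zeta^2-1|=2|\mathrm{Im}\,\zeta|\le2|\zeta-\xi|$. Hence $\|p(\zeta)/(\zeta-\xi)\|\le2$. If $|\xi|\ne1$, then $\|1/(\zeta-\xi)\|^2=1/|\xi^2-1|$, so \eqref{qbound} gives $\|p(\xi)/(\zeta-\xi)\|\le2\sqrt b$. If $|\xi|=1$, then $p(\xi)=0$. In both cases, \eqref{quotient} and Parseval's identity give
\begin{equation}
\sum_{s\ge1}p_{[s]}(\xi)^2=\Big\|\frac{p(\zeta)-p(\xi)}{\zeta-\xi}\Big\|^2\le(2+2\sqrt b)^2\le16b. \label{tails}
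\end{equation}
Next, by \eqref{faber}, \eqref{inside} and \eqref{gmax},
\begin{equation}
q(\sqrt b)\ge\cosh(mg)-a\ge\frac{e^{mg}}4\ge\frac{e^{hg}}{4b}. \label{growth}
\end{equation}

The weights \eqref{weights} have $W(z)=p(\sqrt b\,z)/p(\sqrt b)$. For $\theta\in I$ and $\xi=\sqrt b\,\theta$, we get $W_{[s]}(\theta)=b^{s/2}p_{[s]}(\xi)/p(\sqrt b)$. Substituting into \eqref{flow}, and using Assumption 2, \eqref{tails} and \eqref{growth}, we conclude that
\begin{equation*}
Q_\theta(\bw)\le\frac{4b^2+16bC}{p(\sqrt b)^2}\le\frac{16b^2(4b^2+16bC)}{(b-1)^2}\,e^{-2hg}.
\end{equation*}
This holds for every $\theta\in I$, which completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:directed}}
\emph{Upper bound.} Use $\hat\mu=\sum_{|v|=h}f(v)x(U_v)$. With $\phi=x-\pi(x)$ and $\|\phi\|_\pi\le1$, the sequence
\begin{equation*}
X_t=\sum_{|v|=t}f(v)\,(P^{h-t}\phi)(U_v),\qquad0\le t\le h,
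\end{equation*}
is a martingale with $X_h=\hat\mu-\pi(x)$ and $\E[X_0^2]\le\lambda^{2h}$. The terms of $X_t$ are independent given the earlier waves. Hence $\E[(X_t-X_{t-1})^2]\le Cb^{-t}\lambda^{2(h-t)}$, and summing over $t\ge1$ gives the bound.

\emph{Lower bound.} Let the population be the integers modulo $k=2h+2$. With probability $\lambda$, person $i$ recruits $i+1$. Otherwise, the recruit is uniformly random. Then $\pi$ is uniform, and $P=\lambda B$ on mean-zero functions, where $B$ is the cyclic shift. The operator $P$ preserves both the constants and their orthogonal complement. So every $P^{\otimes r}$ also has norm at most $\lambda$ on mean-zero functions.

Let $\phi(i)=(k\cdot1_{\{i=0\}}-1)/\sqrt{k-1}$. For $0\le s,t\le h$, we have $\langle B^s\phi,B^t\phi\rangle_\pi=(k\cdot1_{\{s=t\}}-1)/(k-1)$. Given $\bw$ with $\one^T\bw=1$, put $a_t=W_t\lambda^t$. Conditioning on the seed gives
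\begin{align*}
\bw^TK\bw&\ge\Big\|\sum_ta_tB^t\phi\Big\|_\pi^2=\frac{k\sum_ta_t^2-(\sum_ta_t)^2}{k-1}\\
&\ge\frac12\sum_ta_t^2\ge\frac1{2\sum_{t=0}^h\lambda^{-2t}}\ge\frac{1-\lambda^2}2\,\lambda^{2h},
\end{align*}
where we used Cauchy--Schwarz twice, together with $\sum_tW_t=1$. Lemma \ref{lem:tensor} does not require reversibility, and it completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:budget}}
We use Chebyshev's extremal inequality. If a real polynomial of degree at most $m$ is bounded by $A$ in absolute value on an interval of length $\ell$, then at distance $\delta$ from that interval it is bounded by
\begin{equation}
A\,T_m(1+2\delta/\ell)\le A\exp\big(2m\sqrt{\delta/\ell}\big). \label{cheb}
\end{equation}
The last step uses $\arcosh(1+u)\le\sqrt{2u}$.

\emph{Lower bounds.} Fix an admissible tree, let $\bw$ solve \eqref{program}, and write $V$ for the optimal value. We may assume that $V\le1/4$. We prove one bound for each term in $\cE$.

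By \eqref{split}, $|W|\le\sqrt V$ on $[0,\lambda]$. Since $W(1)=1$ and $\lambda\ge1/2$, \eqref{cheb} gives
\begin{equation}
V\ge\exp(-6h\sqrt\gamma). \label{lb1}
\end{equation}

Next, let $D(z)=\gamma\,(W(z)-W(\lambda))/(z-\lambda)$. Then $D(1)=1-W(\lambda)\ge1/2$. By \eqref{quotient}, the coefficients of $D$ are $\gamma W_{[s]}(\lambda)=\gamma\sum_{|v|=s}S_v(\lambda)$ for $s\ge1$. Using Cauchy--Schwarz, \eqref{split} and $1-\lambda^2\ge\gamma$, we obtain
\begin{equation*}
\|D\|_1\le\gamma\sqrt{\frac{NV}{1-\lambda^2}}\le\sqrt{\gamma NV}\le e^{L/2}\sqrt V.
\end{equation*}
Since $D(1)\le\|D\|_1$, this proves the last claim of the theorem,
\begin{equation}
V\ge e^{-L}/4. \label{lb2}
\end{equation}

It remains to treat the case $\cE=\sqrt{\gamma hL}<L$, in which $\gamma h<L$. For $z\in[0,\lambda^2]$ we have $|z-\lambda|\ge\gamma/2$, and hence $|D(z)|\le4\sqrt V$. Since $\lambda^2\ge e^{-4\gamma}$, the function $\psi(s)=D(e^{-s})$ satisfies $|\psi(s)|\le4\sqrt V$ for all $s\ge4\gamma$. Put $m=\lceil60L\rceil\le61L$ and $\tau=m/(e^2h)$, and note that $\tau\ge8\gamma$. For $s\ge0$, we have $|\psi^{(m)}(s)|\le h^m\|D\|_1$. So the Taylor polynomial of $\psi$ at $0$ of degree $m-1$ differs from $\psi$ on $[0,\tau]$ by at most
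\begin{equation*}
\|D\|_1\frac{(h\tau)^m}{m!}\le\|D\|_1\,e^{-m}\le\sqrt V.
\end{equation*}
This polynomial is bounded by $5\sqrt V$ on $[4\gamma,\tau]$, an interval of length at least $\tau/2$. Its value at $0$ is $D(1)\ge1/2$. By \eqref{cheb},
\begin{equation*}
\tfrac12\le5\sqrt V\exp\big(\sqrt{32e^2\gamma hm}\big)\le5\sqrt V\exp\big(121\sqrt{\gamma hL}\big).
\end{equation*}
Together with \eqref{lb1} and \eqref{lb2}, this gives $V\ge e^{-250\cE}/100$ in every case.

\emph{Upper bound.} If $L<8$, then $20e^{-\cE/4}\ge1$ and there is nothing to prove. Assume that $L\ge8$, so that $\gamma N\ge e^L/2$. Let
\begin{equation*}
m=\min\{h,\lfloor L/4\rfloor\},\qquad j=\min\{\lfloor h/m\rfloor,\lceil1/\gamma\rceil\}.
\end{equation*}
Attach $k=\lfloor(N-1)/(mj)\rfloor$ paths of length $mj\le h$ to the root. Since $j\le2/\gamma$, we have $(N-1)/(mj)\ge e^L/(8m)\ge1$, and therefore $k\ge e^L/(16m)$. Let $f$ be induced by the uniform distribution on the leaves. With $u=\lambda^{-j}$, choose
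\begin{equation*}
W(z)=T_m(uz^j)/T_m(u),\qquad w_v=W_{|v|}f(v).
\end{equation*}
For each $t$ we have $(1-\theta^2)\sum_{s=1}^t\theta^{2(t-s)}\le1$. The triangle inequality in $\ell^2$ then gives $(1-\theta^2)\sum_{s\ge1}W_{[s]}(\theta)^2\le\|W\|_1^2$. By \eqref{flow},
\begin{equation}
Q_\theta(\bw)\le T_m(u)^{-2}+\|W\|_1^2/k,\qquad|\theta|\le\lambda. \label{spider}
\end{equation}

The nonzero coefficients of $T_m$ alternate in sign, and $T_m(u)\ge u^m$. Thus
\begin{equation*}
\|W\|_1=\frac{|T_m(\mathrm{i}u)|}{T_m(u)}\le\frac{(u+\sqrt{u^2+1})^m}{u^m}\le e^m.
\end{equation*}
So the second term of \eqref{spider} is at most $16e^{3m-L}\le16e^{-L/4}$. For the first term, the inequalities $\cosh t\le e^{t^2/2}$ and $u\ge e^{j\gamma}$ give $\arcosh u\ge\sqrt{2j\gamma}$. Since $j\ge\min\{h/(2m),1/\gamma\}$ and $m\ge\min\{h,L/8\}$, we have
\begin{equation*}
m\sqrt{2j\gamma}\ge\min\{\sqrt{\gamma hm},\,m\}\ge\cE/8.
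\end{equation*}
Hence $T_m(u)^{-2}\le4e^{-\cE/4}$, and \eqref{spider} is at most $20e^{-\cE/4}$. \hfill$\square$

\subsection{Random recruitment trees}
\begin{lemma}\label{lem:gw}
Consider a Galton--Watson tree whose offspring distribution has mean $b>1$ and a finite fourth moment. Almost surely on survival, there is a finite $C$ such that the truncation at every height $h$ satisfies Assumption 2.
\end{lemma}

\begin{proof}
Let $M_v$ be the limit, as $k\to\infty$, of $b^{-k}$ times the number of descendants of $v$ that lie $k$ waves below it. This limit exists almost surely, $M_o>0$ almost surely on survival \cite{athreya}, and $\E[M_o^4]<\infty$ \cite{bingham}. In particular, $\sup_tb^{-t}n_t<\infty$.

The sum of $M_u$ over the children $u$ of $v$ is $bM_v$. On survival, $f(v)=b^{-|v|}M_v/M_o$ therefore has the form required in Assumption 2, for every $h$. Moreover, $\sum_{|v|=t}f(v)^2=b^{-2t}Y_t/M_o^2$, where $Y_t=\sum_{|v|=t}M_v^2$. Given the tree up to wave $t$, the variables $M_v$ with $|v|=t$ are i.i.d.\ copies of $M_o$. Hence
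\begin{equation*}
\E\sum_tb^{-2t}\big(Y_t-n_t\E[M_o^2]\big)^2\le\E[M_o^4]\sum_tb^{-t}<\infty.
\end{equation*}
It follows that $\sup_tb^{-t}Y_t<\infty$ almost surely, which proves the claim.
\end{proof}

\end{document}
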